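# The Exact Tolerance of Mirror Descent Inverse Reinforcement Learning to State Distribution Shift on Convex Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent inverse reinforcement learning (MD-IRL) has convergence guarantees when every state is updated separately. Its implementation shares parameters across states and weights each state by how often it is visited. We determine how much these weights may vary before the guarantees are lost. We consider finite MDPs, convex policy classes that contain the expert, and exactly solved updates without an auxiliary state-density reward. For every smooth, strongly convex regularizer $\Omega$, we give a formula for a critical ratio $R_\Omega$ of state weights. Below it, the last iterate converges on every instance, at rate $\mathcal O(1/T)$ under unbiased noise. Above it, there is an instance on which MD-IRL stays away from the expert under all sufficiently small step sizes, even when it is given the exact expert policy. For condition number $\kappa$ and weight ratio $R$, convergence holds when $(\sqrt\kappa-1)(\sqrt R-1)<2$, and the constant $2$ is optimal. For the Shannon regularizer with a fixed action set and probabilities at least $\delta$, we obtain $R_\Omega=1+(4+o(1))\delta^{1/4}$ as $\delta\to0$.

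## 1 Introduction

A robust imitation algorithm has to handle noisy estimates of the expert, as well as a state distribution that moves during learning. Han et al. [1] addressed the first difficulty with mirror descent (MD). Their update interpolates between the current policy and an estimated expert in a Bregman divergence. They characterize the convergent step sizes and give an $\mathcal O(1/T)$ rate, assuming that all states are covered.

That analysis treats the policy class as a product over states, so visitation frequencies drop out of the update. The practical objective [1, Eq. (14)] instead fits one parameter vector on a mixture of agent and expert states. The frequencies then determine both the cost and the proximal geometry, and they change at every step.

We ask how far the guarantees extend to this objective when the class is convex and contains the expert. This is a favorable case: every temporal cost is strongly convex, and with exact estimates all of them have the same minimizer. We show that convergence can still fail, and we locate the point at which it does. The relevant quantity is the largest factor $R$ by which the weight of a state varies over the class.

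**Table 1.** Overview for convex classes that contain the expert.

| Class | Variation of weights | Outcome | Reference |
|---|---|---|---|
| Product | Arbitrary | $\mathcal O(1/T)$ error | [1] |
| Shared parameters | $R<R_\Omega$ | $\mathcal O(1/T)$ error under unbiased noise | Theorem 1 |
| Shared parameters | $R>R_\Omega$ | Can fail without noise, for all small steps | Theorem 2 |
| Shared parameters | Arbitrary, $\Omega$ not quadratic | Can fail for all steps bounded away from $1$ | Theorem 3 |

**Our contributions.**

- We define $R_\Omega$ from the regularizer alone. We find its worst value for each condition number and its asymptotics for the Shannon entropy (Section 4).
- We extend the last-iterate guarantees of MD-IRL to every realizable convex class with $R<R_\Omega$ (Section 5).
- For every $R>R_\Omega$, we construct a finite MDP on which small-step MD-IRL has linear cumulative regret from an open set of initial policies (Section 5).

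## 2 Related Works

**Mirror descent.** The analysis in [1] builds on Lei and Zhou [2], where the mirror map is fixed. Radhakrishnan et al. [3] let the mirror map vary while the objective stays fixed. Sherman et al. [4] study occupancy-weighted policy mirror descent on convex classes. Their steps follow the gradient of the value function, which supplies a potential. The MD-IRL step ignores its own effect on the state distribution and comes with no such potential. A related coupling of gradient and preconditioner appears in subsampled natural gradient methods [5].

**Imitation learning.** The closest earlier threshold is due to Cheng and Boots [6]. They give a tight stability condition for the last iterate of value aggregation, in terms of the sensitivity of the loss gradient to the policy. In their divergent example, the expert is outside the class. When the expert is inside, Lavington et al. [7] prove constant regret for DAgger under convexity assumptions. Czarnecki et al. [8] observed that on-policy distillation need not follow a gradient field and can oscillate once rewards are added. Spencer et al. [9] classify imitation problems by density ratios. Xie et al. [10] analyze an interpolated teacher and treat function approximation as an additive error. We are not aware of an earlier exact threshold for a realizable proximal update.

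**Proof techniques.** Lemma 1 and Proposition 1 are in the spirit of the Kantorovich inequality and Gustafson's operator angles [11]. We handle noise by the blockwise comparison familiar from stochastic approximation [12]. The restart scheme in Lemma 3 is a Bernoulli race in the sense of Dughmi et al. [13].

## 3 Background

Let $\mathcal A$ be a finite set of at least two actions. Let $\mathcal K\subset\Delta_{\mathcal A}$ be a compact convex set of permitted action distributions, with nonempty interior. Interiors and derivatives are taken within the affine hull of the simplex. Throughout, $\Omega$ is $C^3$ with positive definite Hessian on a neighborhood of $\mathcal K$, and

$$D(p\Vert e)=\Omega(p)-\Omega(e)-\langle\nabla\Omega(e),p-e\rangle .$$

For a policy $\pi$, write $\pi^s=\pi(\cdot|s)$ and $\rho_\pi(s)=(1-\gamma)\sum_{i\ge0}\gamma^i\Pr_\pi[s_i=s]$. An **instance** consists of a finite discounted MDP, a closed convex class $\Pi\subset\mathcal K^{\mathcal S}$, and an expert $\pi_E\in\Pi$, such that $\rho_\pi(s)>0$ for all $s$ and all $\pi\in\Pi$.

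Fix the share $\alpha\in(0,1]$ of agent states and put $w_\pi=\alpha\rho_\pi+(1-\alpha)\rho_{\pi_E}$. Given estimates $\bar\pi_t\in\mathcal K^{\mathcal S}$ and step sizes $\eta_t\in(0,1]$, MD-IRL computes

$$\pi_{t+1}=\operatorname*{argmin}_{\pi\in\Pi}\sum_s w_{\pi_t}(s)\Bigl[\eta_tD(\pi^s\Vert\bar\pi_t^s)+(1-\eta_t)D(\pi^s\Vert\pi_t^s)\Bigr].\tag{1}$$

This is the objective [1, Eq. (14)] with exact expectations. The associated reward is $\Psi_\Omega(\pi_{t+1})$, for the reward operator of Jeon et al. [14], and exact regularized RL on that reward returns $\pi_{t+1}$. As in the theory of [1], we omit the auxiliary state-density reward.

The estimates are **exact** if $\bar\pi_t=\pi_E$. They are **unbiased** if $\mathbb E[\nabla\Omega(\bar\pi_t^s)\mid\bar\pi_1,\dots,\bar\pi_{t-1}]=\nabla\Omega(\pi_E^s)$ for all $s$ and $t$. The imitation cost is

$$F(\pi)=\sum_s\rho_\pi(s)D(\pi^s\Vert\pi_E^s),$$

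and the **shift ratio** of an instance is $\max_s\max_{\pi,\pi'\in\Pi}w_\pi(s)/w_{\pi'}(s)$.

## 4 The Critical Shift of a Regularizer

**Two directions to the expert.** For $p\ne e$ in $\mathcal K$, write

$$u=p-e,\qquad g=\nabla\Omega(p)-\nabla\Omega(e),\qquad H=\nabla^2\Omega(p),$$

and let $\|v\|_H^2=\langle v,Hv\rangle$. A convex class always permits the direction $-u$, whereas MD asks for $-H^{-1}g$. The threshold measures their disagreement.

**Definition 1** (Critical shift). Let

$$M^2=\inf_{\beta>0}\ \sup_{p\ne e}\frac{\|g+\beta Hu\|_{H^{-1}}^2}{4\beta\langle g,u\rangle},\qquad R_\Omega=\frac{M+1}{M-1},\tag{2}$$

with $R_\Omega=\infty$ when $M=1$.

The convergence proof uses this formula directly. The counterexample uses its dual form. All proofs are in Appendix A.

**Lemma 1** (Dual form). *Let $\mathcal C$ be the closed convex hull of the points*

$$(X,Y)=\left(\frac{\|g\|_{H^{-1}}^2}{\langle g,u\rangle},\ \frac{\|u\|_H^2}{\langle g,u\rangle}\right),\qquad p\ne e.$$

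*The infimum in (2) is attained, and $M^2=\frac12\bigl(1+\max_{\mathcal C}\sqrt{XY}\bigr)\in[1,\infty)$.*

**Proposition 1** (Values).

*(a) Let $\kappa>1$. If $\nabla^2\Omega(p)\preceq\kappa\nabla^2\Omega(p')$ for all $p,p'\in\mathcal K$, then*

$$R_\Omega\ge\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^2 .$$

*The right side is the infimum over such regularizers, already for two actions.*

*(b) For the Shannon regularizer on $\mathcal K=\{p:\min_a p_a\ge\delta\}$ with $\mathcal A$ fixed, $R_\Omega=1+(4+o(1))\delta^{1/4}$ as $\delta\to0$.*

*(c) $R_\Omega=\infty$ if and only if $\Omega$ is quadratic on $\mathcal K$, as for the Tsallis regularizer with $q=2$.*

For example, the Shannon regularizer with two actions and $\delta=0.01$ has $3.7<R_\Omega<5.7$.

**How shift opposes learning.** Consider pairs of twin states and a shared parameter that moves the twins' policies in opposite directions. Tilt their weights by factors $1\pm\varepsilon$. The update then moves this parameter at a speed proportional to $\varepsilon$. The tilted proximal term converts that motion into a push away from the expert, proportional to $\varepsilon^2$. Reversing the tilt reverses the motion and leaves the push unchanged. At its worst, the push is $\varepsilon^2M^2$ times the pull toward the expert. The two balance when $(1+\varepsilon)/(1-\varepsilon)=R_\Omega$.

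## 5 Convergence Analyses

The results hold for each fixed $\Omega$, $\mathcal K$ and $\alpha$ as in Section 3. We write $|\cdot|$ for the Euclidean norm.

**Theorem 1** (Below the threshold). *On any instance with shift ratio less than $R_\Omega$, the following hold, with constants depending on the instance.*

*(a) With exact estimates, $|\pi_{T+1}-\pi_E|^2\le C|\pi_1-\pi_E|^2\prod_{t\le T}(1-\eta_t)$.*

*(b) With unbiased estimates, $\mathbb E F(\pi_T)\to0$ whenever $\eta_t\to0$ and $\sum_t\eta_t=\infty$. If $\eta_t=4/(t+1)$ for $t\ge3$, then $\mathbb E F(\pi_T)=\mathcal O(1/T)$.*

Our main construction shows that neither statement extends to any larger ratio.

**Theorem 2** (Above the threshold). *For every $R>R_\Omega$, there are an instance with shift ratio at most $R$ and a polytope $\Pi$ as its class, a nonempty relatively open set $U\subset\Pi$, and constants $c,\eta_0>0$ such that the following hold for all $\pi_1\in U$.*

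*(a) With exact estimates and any step sizes in $(0,\eta_0]$, we have $F(\pi_t)\ge c$ for all $t$.*

*(b) For every schedule with $\eta_t\to0$, there are unbiased estimates, exact after finitely many rounds, for which $\liminf_T\mathbb E F(\pi_T)>0$.*

The constant $\eta_0$ depends on the instance. When the shift is unrestricted, larger steps fail as well.

**Theorem 3** (Step sizes under unrestricted shift). *Suppose that $\Omega$ is not quadratic, the estimates are exact, and $\eta_t\in(0,1)$. Then $\pi_t\to\pi_E$ on every instance and from every initial policy if and only if $\sup_t\eta_t=1$. For each $\bar\eta<1$, a single two-parameter instance and initial policy defeat all schedules in $(0,\bar\eta]$.*

For product classes, the corresponding criterion is $\sum_t\eta_t=\infty$ [1, Theorem 2].

**Regrets.** With exact estimates, the expert has zero cost in every round. The expectation of the average regret [1, Eq. (11)] is therefore $\frac1{(1-\gamma)T}\sum_{t\le T}F(\pi_t)$. Below the threshold it is $\mathcal O(1/T)$, both for constant steps and for the schedule in Theorem 1(b). In Theorem 2(a) it never falls below $c/(1-\gamma)$. The proximal term causes this failure, since a single step with $\eta=1$ would return the expert.

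## 6 Conclusions and Discussion

On realizable convex classes, the guarantees of MD-IRL survive parameter sharing up to the shift ratio $R_\Omega$ and no further. Covering every state is not enough. For the Shannon regularizer with a small enough probability floor, a one percent variation in the weights can prevent learning.

The threshold also gives a safe way to mix data. If $\rho_\pi\le B\rho_{\pi_E}$ on $\Pi$, the shift ratio is at most $1+\alpha B/(1-\alpha)$. Theorem 1 thus applies whenever $\alpha B/(1-\alpha)<R_\Omega-1$.

The threshold is a worst-case statement. Our counterexamples use many states and discount factors near one, and bounded horizons may tolerate more shift. We do not settle the boundary case $R=R_\Omega$, nonconvex classes, or the effect of the auxiliary reward.

## Appendix A: Proofs

Put $G(\pi)^s=\nabla\Omega(\pi^s)-\nabla\Omega(\pi_E^s)$ and $\langle a,b\rangle_w=\sum_sw(s)\langle a^s,b^s\rangle$. With $w=w_{\pi_t}$, the objective (1) equals, up to a constant,

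$$\sum_sw(s)D(\pi^s\Vert\pi_E^s)-\bigl\langle(1-\eta_t)G(\pi_t)+\eta_tG(\bar\pi_t),\ \pi\bigr\rangle_w.\tag{3}$$

On a fixed instance, $w_\pi$ is smooth in $\pi$ and bounded away from zero. By strong convexity, the minimizer of (3) is Lipschitz in the linear term. It equals $\pi_t$ when $\eta_t=0$, so

$$|\pi_{t+1}-\pi_t|\le C\eta_t|\bar\pi_t-\pi_t|.\tag{4}$$

Also, $F(\pi)$ is within constant factors of $|\pi-\pi_E|^2$.

### A.1 Proof of Lemma 1

The ratio in (2) equals $\frac12+\frac14(X/\beta+\beta Y)$. The Hessians are bounded above and below, so $\mathcal C$ is a compact subset of $(0,\infty)^2$.

Let $(X_*,Y_*)$ maximize $XY$ on $\mathcal C$. For every $\beta$, the AM–GM inequality gives $\sup_{\mathcal C}(X/\beta+\beta Y)\ge2\sqrt{X_*Y_*}$. First-order optimality gives $X/X_*+Y/Y_*\le2$ on $\mathcal C$, so equality holds for $\beta=\sqrt{X_*/Y_*}$. Finally, each generating point has $XY\ge1$ by Cauchy–Schwarz. ∎

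### A.2 Proof of Proposition 1

(a) Write $g=Au$, where $A$ is the average Hessian on the segment from $e$ to $p$. The spectrum of $B=A^{-1/2}HA^{-1/2}$ lies in $[1/\kappa,\kappa]$. With $z=A^{1/2}u$,

$$X+Y=\langle z,(B^{-1}+B)z\rangle/|z|^2\le\kappa+1/\kappa .$$

Taking $\beta=1$ gives $M\le(\kappa+1)/(2\sqrt\kappa)$, which is the stated bound.

For sharpness, take $\Omega(p,1-p)=\varphi(p)$ on the whole simplex, where $\varphi''$ rises smoothly from $1$ to $\kappa$ on $[\frac12-\tau,\frac12+\tau]$ and is constant on either side. Here

$$X=\frac1Y=\frac{\varphi'(p)-\varphi'(e)}{(p-e)\varphi''(p)}.$$

As $\tau\to0$, the pairs $(p,e)=(\frac12-\tau,1)$ and $(\frac12+\tau,0)$ give points tending to $(\kappa,1/\kappa)$ and $(1/\kappa,\kappa)$. Lemma 1 applied to their midpoint gives $M^2\to(\kappa+1)^2/(4\kappa)$.

(b) Put $\ell=\log(1/\delta)$ and $t_a=p_a/e_a\in[\delta,1/\delta]$. Let $J_a=(p_a-e_a)\log t_a$ and $r(t)=t\log t/(t-1)$, with $r(1)=1$. Then $\langle g,u\rangle=\sum_aJ_a$, and

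$$\|g\|_{H^{-1}}^2=\operatorname{Var}_{a\sim p}(\log t_a)\le\sum_aJ_a\,r(t_a),\qquad\|u\|_H^2=\sum_a\frac{J_a}{r(t_a)} .$$

The function $r$ is increasing and $r(1/\delta)/r(\delta)=1/\delta$. Taking $\beta=\sqrt{r(\delta)r(1/\delta)}$ gives $M\le\frac12(\delta^{-1/4}+\delta^{1/4})$.

Conversely, let both distributions be uniform on the actions other than the first. Then

$$X=\frac1Y=p_1(1-p_1)\frac{\operatorname{logit}p_1-\operatorname{logit}e_1}{p_1-e_1}.$$

The pair $(p_1,e_1)=(1/\ell,\delta)$ has $X\sim\ell$, and the pair $(\delta,1-1/\ell)$ has $Y\sim1/(\delta\ell)$. The midpoint of their points has $XY\ge(1-o(1))/(4\delta)$. Hence $M\sim\frac12\delta^{-1/4}$, and $R_\Omega-1=2/(M-1)\sim4\delta^{1/4}$. The numerical example uses the same upper bound on $M$ and the pairs $(0.25,0.01)$ and $(0.01,0.8)$.

(c) The ratio in (2) also equals $1+\|g-\beta Hu\|_{H^{-1}}^2/(4\beta\langle g,u\rangle)$. Thus $M=1$ exactly when some $\beta$ satisfies $g=\beta Hu$ for all pairs. Letting $e\to p$ forces $\beta=1$, and the identity then says that $\nabla\Omega$ is affine. ∎

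### A.3 Proof of Theorem 1

The potential combines both orders of the divergence. Let $\beta$ attain (2). For positive state weights $\mu$, define

$$W(\pi)=\sum_s\mu(s)\bigl[D(\pi^s\Vert\pi_E^s)+\beta D(\pi_E^s\Vert\pi^s)\bigr].$$

**Lemma 2** (One-step contraction). *Let $1\le R<R_\Omega$, $\varepsilon=\frac{R-1}{R+1}$ and $\lambda=\frac12(1-\varepsilon^2M^2)\min\{1,\beta\}>0$. Suppose that the numbers $\mu(s)/w_{\pi_t}(s)$ are within a factor $R$ of one another. With an exact estimate, $W(\pi_{t+1})\le(1-\eta_t)^\lambda W(\pi_t)$.*

*Proof.* The case $\eta_t=1$ is immediate. Rescaling $w=w_{\pi_t}$ does not change the update, so assume $|\mu(s)/w(s)-1|\le\varepsilon$ for all $s$.

Let $z(\tau)$ be the result of the update with step size $1-e^{-\tau}$. This path is Lipschitz and starts at $\pi_t$. Put $r(\tau)=G(z(\tau))-e^{-\tau}G(\pi_t)$. Optimality in (3) reads

$$\langle r(\tau),\pi-z(\tau)\rangle_w\ge0\qquad\text{for all }\pi\in\Pi.\tag{5}$$

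Write $u=z-\pi_E$, $g=G(z)$, $H^s=\nabla^2\Omega(z^s)$ and $\sigma=-\langle r,u\rangle_w$. Then $\sigma(0)=0$, and (5) with $\pi=\pi_E$ gives $\sigma\ge0$.

Consider $\tau>0$ at which $v=z'(\tau)$ exists. Substituting nearby points of the path into (5), on both sides of $\tau$, gives $\langle r,v\rangle_w=0$. Adding the two inequalities (5) for two nearby points gives $\langle r',v\rangle_w\le0$. Set $J=\langle g,u\rangle_w$ and $N^2=\langle Hv,v\rangle_w$. Since $r'+r=Hv+g$, we obtain

$$\langle g,v\rangle_w\le-N^2,\qquad\langle Hu,v\rangle_w=-J-\sigma'-\sigma .$$

The derivative of $W(z(\tau))$ is $\langle g+\beta Hu,v\rangle_\mu$. By (2) and Cauchy–Schwarz, replacing $\mu$ by $w$ changes it by at most $2\varepsilon MN\sqrt{\beta J}$. Therefore

$$(W+\beta\sigma)'\le-N^2-\beta J+2\varepsilon MN\sqrt{\beta J}-\beta\sigma\le-(1-\varepsilon^2M^2)\beta J-\beta\sigma .$$

The two divergences at $s$ sum to $\langle g^s,u^s\rangle$, so $W\le2\max\{1,\beta\}J$. Hence $(W+\beta\sigma)'\le-\lambda(W+\beta\sigma)$ almost everywhere. Integrate up to $\tau=-\log(1-\eta_t)$ and use $\sigma\ge0$. ∎

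**Exact estimates.** Lemma 2 applies in every round with $\mu(s)=\min_{\pi\in\Pi}w_\pi(s)$. Together with (4), it gives

$$\sum_t|\pi_{t+1}-\pi_t|\le C\sum_t\eta_t\prod_{k<t}(1-\eta_k)^{\lambda/2}\le\frac{2C}{\lambda}.\tag{6}$$

The last step telescopes, because $\lambda\eta/2\le1-(1-\eta)^{\lambda/2}$.

Let $V_t=\sum_sw_{\pi_t}(s)D(\pi_E^s\Vert\pi_t^s)$. The objective (1) is nonnegative and equals $(1-\eta_t)V_t$ at $\pi_E$. By first-order optimality, its value at $\pi_E$ exceeds its minimum by at least $\sum_sw_{\pi_t}(s)D(\pi_E^s\Vert\pi_{t+1}^s)$. Since $\log w_\pi$ is Lipschitz,

$$V_{t+1}\le e^{C|\pi_{t+1}-\pi_t|}(1-\eta_t)V_t .$$

Multiplying these inequalities and using (6) proves (a). The constant does not depend on the initial policy or the schedule.

**Unbiased estimates.** Fix $t_0$. Write $x_t=\pi_t$, and let $y_t$ follow the exact update from $y_{t_0}=x_{t_0}$. Let $B(x)$ be block diagonal with blocks $w_x(s)\nabla^2\Omega(x^s)$. Put $b(x)^s=w_x(s)G(x)^s$ and $\zeta_t^s=w_{x_t}(s)G(\bar\pi_t)^s$. The noise $\zeta_t$ is bounded and has conditional mean zero.

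The gradient of (3) at $x_{t+1}$ is $-\eta_tn_t$, with $n_t$ in the normal cone of $\Pi$ at $x_{t+1}$. By (4), $n_t$ is uniformly bounded. Taylor expansion gives

$$x_{t+1}=x_t-\eta_tB(x_t)^{-1}\bigl(b(x_t)-\zeta_t+n_t\bigr)+\mathcal O(\eta_t^2).$$

The same formula holds for $y_t$, with no noise and a normal vector $n_t'$. Both $B^{-1}$ and $b$ are Lipschitz, so $d_t=x_t-y_t$ satisfies

$$d_{t+1}=d_t+\eta_tB(y_t)^{-1}(\zeta_t-n_t+n_t')+\mathcal O(\eta_t|d_t|+\eta_t^2).$$

Monotonicity of the normal cone gives $\langle n_t-n_t',d_{t+1}\rangle\ge0$, and hence $\langle n_t-n_t',d_t\rangle\ge-C\eta_t$. Also, $B(y_{t+1})\preceq(1+C\eta_t)B(y_t)$. Expanding $Q_t=\langle d_t,B(y_t)d_t\rangle$ now yields

$$\mathbb EQ_{t+1}\le(1+C\eta_t)\mathbb EQ_t+C\eta_t^2,\qquad Q_{t_0}=0 .$$

Put $E_t=(\mathbb E|\pi_t-\pi_E|^2)^{1/2}$ and $S=\sum_{t=t_0}^{T-1}\eta_t$. Applying (a) to $y_t$, we conclude that

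$$E_T\le Ce^{-S/2}E_{t_0}+Ce^{CS}\Bigl(\sum_{t=t_0}^{T-1}\eta_t^2\Bigr)^{1/2}.\tag{7}$$

Suppose that $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Fix $S_0$, and for large $T$ choose $t_0$ with $S\in[S_0,S_0+1]$. Then $t_0\to\infty$ with $T$, and (7) gives $\limsup E_T\le Ce^{-S_0/2}$. As $S_0$ is arbitrary, $E_T\to0$.

For $\eta_t=4/(t+1)$, fix $k\ge2$ and take $T\ge3k$ and $t_0=\lceil T/k\rceil$. Then $S=4\log k+\mathcal O(1)$, and (7) becomes

$$\sqrt T\,E_T\le Ck^{-3/2}\sqrt{t_0}\,E_{t_0}+C_k,$$

with $C$ independent of $k$. Choose $k$ with $Ck^{-3/2}\le\frac12$. Induction shows that $\sqrt T E_T$ is bounded. ∎

### A.4 Proof of Theorem 2

We first show that an MDP can produce prescribed state weights, with control of the shift at its internal states.

**Lemma 3** (Realizing weights). *Let $\mathcal Y\subset\mathbb R^m$ be compact. Fix an interior point $p_0\in\mathcal K$ and a nonzero tangent vector $v_0$ with $p_0+y_jv_0\in\mathcal K$ for all $y\in\mathcal Y$ and all $j$. Let $(P_s(y))_{s\in\mathcal T}$ be a strictly positive probability vector on a finite set $\mathcal T$, continuous in $y$.*

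*For every $\tau>0$, there is a finite discounted MDP with states $\mathcal T\sqcup\mathcal N$, and a rule $\pi^s=p_0$ or $\pi^s=p_0+y_{j(s)}v_0$ for each $s\in\mathcal N$, with the following properties. The density $\rho_y$ of a policy obeying these rules depends only on $y$, and:*

1. *For $s\in\mathcal T$, $\rho_y(s)/P_s(y)\in[e^{-\tau},e^\tau]$. In particular, $\rho_y(\mathcal N)\le\tau$.*
2. *For $s\in\mathcal N$, there are $s'\in\mathcal T$, $\theta\in[0,1]$ and $c_s>0$ such that $\rho_y(s)/(c_sP_{s'}(y)^\theta)\in[e^{-\tau},e^\tau]$ for all $y$.*

*Proof.* The vectors $p_0$ and $v_0$ are linearly independent. Choose $\chi:\mathcal A\to[-1,1]$ with $\langle\chi,p_0\rangle=0$ and $c=\langle\chi,v_0\rangle>0$. At a state with rule $p_0+y_jv_0$, the transition can draw a sign with mean $\chi(a)$ given the action $a$. This sign has unconditional mean $cy_j$.

Choose nonzero polynomials $L_s$ with $|L_s-\log P_s|\le\tau'$ on $\mathcal Y$. Expand $L_s$ in monomials of the variables $cy_j$, with nonzero coefficients $\lambda_{s,k}$, and let $\Lambda_s=\sum_k|\lambda_{s,k}|$. For a large integer $n$, a *test for $s$* proceeds as follows.

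- Select monomial $k$ with probability $|\lambda_{s,k}|/\Lambda_s$.
- Draw a sign with mean $\operatorname{sgn}(\lambda_{s,k})\Lambda_s/n$.
- For each factor $cy_j$ of the monomial, multiply by a fresh sign with that mean.

The test passes if the final sign is positive, which has probability $\frac12(1+L_s(y)/n)$. At every stage, each value of the current sign has probability $\frac12(1+\mathcal O(1/n))$.

A *trial* begins at the initial state, selects $s\in\mathcal T$ uniformly, and runs $n$ tests for $s$. At the first failure, it returns to the initial state. If all tests pass, it enters $s$, which is absorbing. The set $\mathcal N$ consists of the initial state and the tuples recording $s$, the number $l$ of tests passed, the monomial, the position in it, and the current sign. States that do not read a coordinate use the rule $p_0$.

The following estimates hold up to factors $e^{\mathcal O(\tau'+1/n)}$, uniformly in $y$. For $l\le n$, the quantity $(1+L_s/n)^l$ equals $P_s^{l/n}$. Thus a trial visits a given tuple with probability proportional to $P_s^{l/n}$, and it ends in $s$ with probability $2^{-n}P_s/|\mathcal T|$. Since $\sum_sP_s=1$, the expected number of trials is $2^n|\mathcal T|$. Hence the absorption probabilities are $P_s$, and the expected visit counts on $\mathcal N$ have the form in property 2. Choose $\tau'$ and then $n$ so that the error factors lie within $e^{\pm\tau/2}$.

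As $\gamma\uparrow1$, $\rho_y(s)$ increases to the absorption probability for $s\in\mathcal T$, and $\rho_y(s)/(1-\gamma)$ increases to the expected visit count for $s\in\mathcal N$. The limits are positive and continuous in $y$, so convergence is uniform by Dini's theorem. Take $\gamma$ close enough to $1$. ∎

Next we need a stable cycle along which almost every coordinate moves at almost full speed.

**Lemma 4** (A saturated cycle). *For every $\theta<1$, there are $m$, $q>0$, and an open subset of $\mathbb R^m\setminus\{0\}$ carrying a smooth vector field $\xi$ and a smooth function $Q$ with minimum zero, such that $Z=\{Q\le q\}$ is compact and, on $Z$,*

$$\langle\nabla Q,\xi\rangle=-2Q,\qquad\|\xi\|_\infty\le1,\qquad|\xi|^2>\theta m .$$

*Proof.* Let $\phi$ be a periodic primitive of $\tanh(k\cos\vartheta)$, with $k$ so large that the mean of $\phi'^2$ exceeds $\theta$. Put $\phi_j(\vartheta)=\phi(\vartheta+2\pi j/m)$. Use polar coordinates $(r,\vartheta)$ for $(y_1,y_2)\ne0$, and let $\xi$ be the vector field of

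$$\dot\vartheta=1,\qquad\dot r=\tfrac12-r,\qquad\dot y_j=\phi_j'(\vartheta)+\phi_j(\vartheta)-y_j\quad(3\le j\le m).$$

The function $Q=(r-\frac12)^2+\sum_{j\ge3}(y_j-\phi_j(\vartheta))^2$ satisfies $\dot Q=-2Q$. On the curve $Q=0$ we have $\|\xi\|_\infty<1$. By Riemann summation, $|\xi|^2/m$ tends uniformly on this curve to the mean of $\phi'^2$. Choose $m$ large and then $q$ small. ∎

**Step 1: the worst direction.** Choose $R'\in(R_\Omega,R)$ and put $\varepsilon=\frac{R'-1}{R'+1}$, so that $\varepsilon M>1$. By Lemma 1 and continuity, there are finitely many pairs $p_i\ne e_i$ in the interior of $\mathcal K$ whose points have a convex combination $(\bar X,\bar Y)$ with $\varepsilon^2(1+\sqrt{\bar X\bar Y})/2>1$. Write its coefficients as $\nu_i\langle g_i,u_i\rangle$ with $\nu_i>0$. Then

$$\sum_i\nu_i\langle g_i,u_i\rangle=1,\qquad\sum_i\nu_i\|g_i\|_{H_i^{-1}}^2=\bar X,\qquad\sum_i\nu_i\|u_i\|_{H_i}^2=\bar Y .$$

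Define

$$v_i=\frac{H_i^{-1}g_i/\sqrt{\bar X}+u_i/\sqrt{\bar Y}}{\bigl(2+2/\sqrt{\bar X\bar Y}\bigr)^{1/2}},\qquad a=\sum_i\nu_i\langle g_i,v_i\rangle,\qquad b=\sum_i\nu_i\langle H_iu_i,v_i\rangle .$$

Expanding gives $\sum_i\nu_i\|v_i\|_{H_i}^2=1$, $a,b>0$ and $ab=(1+\sqrt{\bar X\bar Y})/2$. Apply Lemma 4 with $\theta=1/(\varepsilon^2ab)<1$. By compactness, there is $c_1>0$ with

$$1-\varepsilon^2ab\,|\xi|^2/m\le-2c_1\qquad\text{on }Z.\tag{8}$$

**Step 2: the instance.** Let $\mathcal Y$ be a closed cube centered at $0$ with $Z$ in its interior. Fix $p_0,v_0$ as in Lemma 3. The parameters are $(x,y)\in[0,1]\times\mathcal Y$, and the expert is $(0,0)$. The set $\mathcal T$ contains a state $\dagger$ with policy $p_0$, and states $(i,j,\pm)$ for $j\le m$ with

$$\pi_{x,y}^{(i,j,\pm)}=e_i+xu_i\pm hy_jv_i .$$

For small $h>0$, these distributions lie in $\mathcal K$. The parameterization is affine and injective.

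Since $0\notin Z$, the Tietze extension theorem gives continuous functions $k_{j,\pm}:\mathcal Y\to[1-\varepsilon,1+\varepsilon]$ that equal $1\mp\varepsilon\xi_j$ on $Z$ and $1-\varepsilon$ at $0$. Put

$$P_{(i,j,\pm)}(y)=\frac{c_0\nu_i}{2m}\left(1-\varepsilon+\frac{k_{j,\pm}(y)-1+\varepsilon}{\alpha}\right),$$

and give the remaining mass to $\dagger$. Fix $c_0>0$ so small that $P_\dagger\ge1/R'$. Apply Lemma 3 with an accuracy $\tau$ to be chosen below, and extend $\pi_{x,y}$ to $\mathcal N$ by its rules.

For $s\in\mathcal T\setminus\{\dagger\}$, we have $1\le P_s(y)/P_s(0)\le1+(R'-1)/\alpha$. Hence, for every $\theta\in[0,1]$, the function $\alpha P_s(y)^\theta+(1-\alpha)P_s(0)^\theta$ varies by a factor at most $R'$. The same is true for $\dagger$. By Lemma 3, the shift ratio over all states is at most $e^{2\tau}R'$, which is at most $R$ for small $\tau$. Moreover, for $y\in Z$, the weight of $(i,j,\pm)$ is $\frac{c_0\nu_i}{2m}(1\mp\varepsilon\xi_j(y))$ up to a factor $e^{\pm\tau}$.

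**Step 3: an invariant set.** Use coordinates $z=(x,\tilde y)$ with $\tilde y=hy$. Freeze the weights $w$ at a current point $z$ with $y\in Z$, and define

$$f(z')=c_0^{-1}\sum_sw(s)D(\pi_{z'}^s\Vert\pi_E^s).$$

By (3), the exact update minimizes $f(z')-(1-\eta)\langle\nabla f(z),z'\rangle$. Summing over twins gives

$$\nabla f(z)=\begin{pmatrix}1\\-\varepsilon a\xi/m\end{pmatrix}+\mathcal O(\Delta),\qquad\nabla^2f(z)=\begin{pmatrix}\bar Y&-\varepsilon b\xi^{\mathsf T}/m\\-\varepsilon b\xi/m&I/m\end{pmatrix}+\mathcal O(\Delta),$$

where $\Delta=1-x+h+\tau/h^2$ and the constants do not depend on $h$ or $\tau$. The term $\tau/h^2$ covers the weight errors on $\mathcal T$ and the states in $\mathcal N$. The latter have total weight at most $\tau$, and their policies have slope $\mathcal O(1/h)$ in $\tilde y$.

Denote blocks of derivatives by subscripts, and set

$$d=-f_{\tilde y\tilde y}^{-1}f_{\tilde y}=\varepsilon a\xi+\mathcal O(\Delta),\qquad\Gamma=f_x+f_{x\tilde y}d=1-\varepsilon^2ab\,|\xi|^2/m+\mathcal O(\Delta).$$

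Using (8) and Lemma 4, fix $h$ and then $\tau$ so small that, for all $y\in Z$ and all $x$ near $1$,

$$\Gamma\le-c_1,\qquad\langle\nabla Q(y),d\rangle/(\varepsilon a)\le-2Q(y)+q .\tag{9}$$

The instance is now fixed, and further constants may depend on it.

Suppose that $x=1$ and $y\in Z$. For small $\eta$, the inverse function theorem gives a solution of $f_{\tilde y}(1,\tilde y^+)=(1-\eta)f_{\tilde y}(1,\tilde y)$ with $\tilde y^+=\tilde y+\eta d+\mathcal O(\eta^2)$, uniformly over $Z$. At $(1,\tilde y^+)$, the $x$-derivative of the objective is $\eta\Gamma+\mathcal O(\eta^2)<0$. This feasible point therefore satisfies the optimality conditions under the constraint $x\le1$, and it is the next iterate. With $\eta'=\eta\varepsilon a/h$, (9) gives

$$Q(y^+)\le(1-2\eta')Q(y)+\eta'q+\mathcal O(\eta'^2)\le q$$

for small $\eta$. Thus $\{1\}\times Z$ is invariant under all steps of size at most some $\eta_0>0$.

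**Step 4: an open set of initial policies.** Let $y\in Z$ and let $x<1$ be near $1$. By (4), a step moves $z$ by $\mathcal O(\eta)$, so only the constraint $x\le1$ can become active. If it does not, then

$$z^+=z-\eta\nabla^2f(z)^{-1}\nabla f(z)+\mathcal O(\eta^2).$$

The $x$-component of $-\nabla^2f^{-1}\nabla f$ is $-\Gamma$ divided by the Schur complement $f_{xx}-f_{x\tilde y}f_{\tilde y\tilde y}^{-1}f_{\tilde yx}$, which is positive and bounded. Hence $x^+\ge x+c_2\eta$ for some $c_2>0$ and all small $\eta$.

Take $U=\{1-x<c_3,\ Q(y)<q/2\}$. As long as $y$ stays in $Z$, the step sizes up to the first arrival at $x=1$ sum to at most $c_3/c_2+\eta_0$. During these steps, $y$ moves by $\mathcal O(c_3+\eta_0)$. For small $c_3$ and $\eta_0$, induction shows that $y$ does stay in $Z$. After an arrival, Step 3 applies. In all cases $x_t\ge\frac12$ for every $t$, which proves (a).

**Step 5: unbiased estimates.** Choose $t_0$ with $\eta_t\le\eta_0$ for $t\ge t_0$. Every $\pi_E^s$ is interior to $\mathcal K$, so for small $\omega>0$ there is $\pi'\in\mathcal K^{\mathcal S}$ with $G(\pi')=-\omega G(\pi_1)$. Before time $t_0$, independently take $\bar\pi_t=\pi_1$ with probability $\omega/(1+\omega)$ and $\bar\pi_t=\pi'$ otherwise. From $t_0$ on, take $\bar\pi_t=\pi_E$.

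These estimates are unbiased. With positive probability all the early ones equal $\pi_1$, in which case $\pi_{t_0}=\pi_1$ and (a) applies. This proves (b). ∎

### A.5 Proof of Theorem 3

*Sufficiency.* Since each $\eta_t<1$, the assumption gives $\limsup\eta_t=1$. Take $\mu=w_{\pi_E}$ and $R\in(1,R_\Omega)$. By continuity, the hypothesis of Lemma 2 holds on a small sublevel set of $W$. Lipschitz dependence in (3) gives $|\pi_{t+1}-\pi_E|\le C(1-\eta_t)$, so the iterates enter that set. Lemma 2 keeps them there and forces convergence.

*Necessity.* Fix $\bar\eta<1$. Since $\Omega$ is not quadratic, there are an interior point $p_0$ and a direction $v$ with $\nabla^3\Omega(p_0)[v,v,v]>0$. Shrink $v$ so that, for $|t|\le1$, we have $p_0+tv\in\mathcal K$ and the function

$$g(t)=\langle\nabla\Omega(p_0+tv)-\nabla\Omega(p_0),v\rangle$$

satisfies $g',g''>0$. Bounding the Jensen gap $(1-\eta)g(t)-g((1-\eta)t)$ by the extreme values of $g''$ gives constants $k_1,k_2>0$ with

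$$k_1\eta(1-\eta)t^2\le g^{-1}\bigl((1-\eta)g(t)\bigr)-(1-\eta)t\le k_2\eta(1-\eta)t^2 .\tag{10}$$

The parameter $y$ ranges over the closed unit disc, and the expert is $y=0$. For $|y|=1$, let $n,n'$ be the rotations of $y$ by $\pm\pi/4$, and put $\phi_\pm(y)=\sin\theta\,n\pm\cos\theta\,n'$. Fix $\theta\in(0,\pi/12]$ so small that

$$\frac{k_1}{8\sin\theta}-\frac{k_2}{\cos\theta}>\frac{\sqrt2}{1-\bar\eta}.\tag{11}$$

Note that $\langle\phi_\pm,y\rangle^2\in[\frac14,1]$.

Let $\mathcal T$ consist of a state $\dagger$ with policy $p_0$ and a fine finite net of unit vectors $\phi$ with policies $p_0+\langle\phi,y\rangle v$. For $|y|=1$, use a continuous partition of unity to place mass $\frac12$ on net points within $\tau$ of each $\phi_\pm(y)$. Interpolate radially to a point mass on $\dagger$ at $y=0$. Mix in the uniform distribution with weight $\tau$, and apply Lemma 3 with accuracy $\tau$ and $v_0=v$.

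Freeze the weights at a point with $|y|=1$. The function $f(z)=\frac2\alpha\sum_sw(s)D(\pi_z^s\Vert p_0)$ is within $\mathcal O(\tau)$, in the $C^2$ norm on the disc, of the strongly convex function

$$f_*(z)=\sum_\pm D\bigl(p_0+\langle\phi_\pm,z\rangle v\,\Vert\,p_0\bigr).$$

For small $\tau$, the next iterate $z$ therefore satisfies $|z-y|\le C\eta$, with $C$ independent of $\tau$.

Suppose that $|z|<1$. Then $\nabla f(z)=(1-\eta)\nabla f(y)$, and so $\nabla f_*(z)=(1-\eta)\nabla f_*(y)+\mathcal O(\tau\eta)$. Since $\phi_+$ and $\phi_-$ are linearly independent,

$$g(\langle\phi_\pm,z\rangle)=(1-\eta)g(\langle\phi_\pm,y\rangle)+\mathcal O(\tau\eta).$$

Write $z=(1-\eta)y+\eta(1-\eta)d$. For small $\tau$, (10) gives $\langle\phi_\pm,d\rangle\in[k_1/8,2k_2]$, uniformly in $y$ and $\eta\in(0,\bar\eta]$. Adding and subtracting yields

$$\langle n,d\rangle\ge\frac{k_1}{8\sin\theta},\qquad|\langle n',d\rangle|\le\frac{k_2}{\cos\theta}.$$

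Since $y=(n+n')/\sqrt2$, (11) gives $\langle y,d\rangle>1/(1-\bar\eta)$. Then $\langle y,z\rangle>1$, which contradicts $|z|<1$.

The unit circle is therefore invariant under every step in $(0,\bar\eta]$, and iterates started on it never approach the expert. ∎
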